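\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avec}{\mathbf{a}}
\newcommand{\cvec}{\mathbf{c}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\qvec}{\mathbf{q}}
\newcommand{\svec}{\mathbf{s}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{On the price of explainability without decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree explains a clustering by placing the clusters in disjoint axis-aligned boxes. The known polynomial lower bounds on the price of explainability for $k$-means and $k$-centers exploit the cut at the root of the tree, and their instances have price 1 if arbitrary disjoint boxes are allowed.

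We determine the price of disjoint boxes in high dimensions, up to polylogarithmic factors in $k$, for $k$-means, $k$-centers, $k$-medians and maximum-spacing. For $k$-means the loss is caused by the boxes: there are instances in dimension $O(\log^3 k)$ on which any $k$ disjoint boxes lose a factor of $\Omega(k/\log^4 k)$. For $k$-centers the price falls from $\tilde\Theta(k\sqrt d)$ to $\tilde\Theta(\sqrt d)$, and in constant dimension from $\Theta(k^{1-1/d})$ to $O(1)$. If the boxes must cover all of $\R^d$ rather than just the data, the high-dimensional price for $k$-centers returns to $\tilde\Theta(k\sqrt d)$.
\end{abstract}

\section{Introduction}

A cluster is easy to describe when it consists of the points whose features fall into given ranges. Dasgupta et al.\ \cite{DFMR} obtain such descriptions from a decision tree with $k$ leaves, and ask how much the clustering objective suffers as a result. Laber and Murtinho \cite{LM} study this \emph{price of explainability} for four objectives, with the aim of helping a user who needs explanations to choose among them. The price is now known to be nearly linear in $k$ for both $k$-means and $k$-centers.

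The description of a cluster, however, is just a box, and many families of disjoint boxes do not come from a tree. For example, the rectangles
\[
[0,2)\times[0,1),\quad [2,3)\times[0,2),\quad [1,3)\times[2,3),\quad [0,1)\times[1,3),\quad [1,2)\times[1,2)
\]
partition a square, yet every axis-parallel line through its interior cuts one of them.

The distinction matters. The polynomial lower bounds for $k$-means and $k$-centers in \cite{LM,GJPS,EMN} use small, well-separated clusters, arranged so that every possible root cut damages one of them. These clusters already have disjoint bounding boxes. Thus, those bounds leave open the possibility that explanation by feature ranges is nearly free, and that the loss comes from insisting on a tree. We show that the answer depends on the objective.

\subsection{Problem definition}

Let ${\cal X}$ be a collection of $n$ points in $\R^d$, with repetitions allowed, and let $k\ge2$. Given a partition of ${\cal X}$ into $k$ clusters, each with a representative in $\R^d$, let $\mu(\xvec)$ be the representative of the cluster of $\xvec$. The $k$-means, $k$-medians and $k$-centers costs are, respectively,
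\[
\sum_{\xvec\in{\cal X}}\|\xvec-\mu(\xvec)\|_2^2,\qquad
\sum_{\xvec\in{\cal X}}\|\xvec-\mu(\xvec)\|_1,\qquad
\max_{\xvec\in{\cal X}}\|\xvec-\mu(\xvec)\|_2 .
\]
For these problems we allow fewer than $k$ clusters, since splitting a cluster never raises the cost. The maximum-spacing problem asks for exactly $k$ non-empty clusters that maximize the least Euclidean distance between points of different clusters.

A \emph{box} is a product of $d$ intervals, possibly unbounded. A clustering is
\begin{itemize}
\item a \emph{box clustering} if its clusters lie in pairwise disjoint boxes, one for each cluster;
\item a \emph{tiling clustering} if these boxes can be chosen to cover $\R^d$;
\item a \emph{tree clustering} if they can be chosen as the leaves of a decision tree with tests $x_i\le\theta$.
\end{itemize}
Two disjoint boxes are separated in some coordinate. Hence, in all three models each cluster is described by at most $k-1$ threshold conditions, and no point satisfies two descriptions.

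For a problem ${\cal P}$, let $\rho_{box}({\cal P})$ be the supremum, over the instances with positive optimum, of the ratio between the costs of the best box clustering and the best unrestricted clustering. For maximum-spacing the ratio is inverted. We define $\rho_{til}$ and $\rho_{tree}$ likewise, so that
\[
1\le\rho_{box}({\cal P})\le\rho_{til}({\cal P})\le\rho_{tree}({\cal P}).
\]
The notation $\tilde\Theta$ hides factors that are polylogarithmic in $k$.

\subsection{Our Contributions}

Our main result is that, for $d\ge\log_2^3k$,
\[
\rho_{box}(k\mbox{-means})=\Omega\left(k/\log^4k\right).
\]
Since trees achieve $O(k\log\log k)$ \cite{GPSY}, giving up the tree improves the worst case by at most a polylogarithmic factor. The price is polynomial in constant dimensions too: it is $\Omega(\sqrt k)$ for $d=64$, and the exponent tends to 1 as $d$ grows. The proof indexes the coordinates by the edges of a graph without short cycles. This forces any disjoint boxes that cover the data to contain a substitute for the root cut.

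For $k$-centers the tree can be beaten by a wide margin. We show that
\[
\rho_{box}(k\mbox{-centers})=O\left(\sqrt d\cdot\min\{\log^2k\,\log\log (2k),\ 16^d\}\right),
\]
and that the factor $\sqrt d$ is necessary. Compared with the nearly tight bound $O(\sqrt d\,k^{1-1/d})$ for trees \cite{LM}, this improves the dependence on $k$ exponentially, and removes it for constant $d$, without using additional clusters. In high dimensions the gain comes from leaving empty space uncovered: for $d\ge\log_2^3k$ we prove that $\rho_{til}(k\mbox{-centers})=\Omega(\sqrt d\,k/\log^3k)$.

Finally, we observe that known constructions for $k$-medians and maximum-spacing extend to boxes. For $d\ge\log_2^3k$ the resulting picture is the following.

\begin{center}
\begin{tabular}{l|c|c|c}
Objective & $\rho_{tree}$ (known) & $\rho_{til}$ & $\rho_{box}$\\ \hline
$k$-means & $\tilde\Theta(k)$ & $\tilde\Theta(k)$ & $\tilde\Theta(k)$\\
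$k$-centers & $\tilde\Theta(k\sqrt d)$ & $\tilde\Theta(k\sqrt d)$ & $\tilde\Theta(\sqrt d)$\\
$k$-medians & $\Theta(\log k)$ & $\Theta(\log k)$ & $\Theta(\log k)$\\
maximum-spacing & $\Theta(n-k)$ & $\Theta(n-k)$ & $\Theta(n-k)$
\end{tabular}
\end{center}

We do not determine the polylogarithmic factors. For constant $d$, the exact exponents of $\rho_{box}(k\mbox{-means})$ and $\rho_{til}(k\mbox{-centers})$ also remain open.

\subsection{Related Work}

For trees, the bounds of \cite{DFMR,LM} for $k$-medians and $k$-means were improved in \cite{MS21,GJPS,EMN}. The last two papers prove a lower bound of $\Omega(k)$ for $k$-means. Gupta et al.\ \cite{GPSY} show that the price is $(1+o(1))\ln k$ for $k$-medians and $O(k\log\log k)$ for $k$-means. Charikar and Hu \cite{CH} show that the latter is $k^{1-2/d}$ up to polylogarithmic factors for every $d\ge2$. Makarychev and Shan \cite{MS22} obtain the ratio $O(\delta^{-1}\log^2k\log\log k)$ for $k$-means with $(1+\delta)k$ leaves in expectation. The tree bounds for $k$-centers and maximum-spacing in the table are from \cite{LM}.

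Clustering with rectangles that need not form a tree was proposed in \cite{PM,Chen}. These methods are contrasted with trees in \cite{LM}, where it is noted that they have no guarantee relative to the unrestricted optimum. General box partitions are compared with tree-like ones in \cite{GRSZ}, but for a different objective, the total area of the cuts.

We borrow several ideas. Centers whose coordinates are permutations, each surrounded by slightly displaced points, appear in \cite{LM,GJPS,EMN}. What is new in our lower bound is the way such configurations are glued along a graph, and the analysis of the boxes that cover them. Our upper bound starts from the tree that Indyk \cite{Indyk} devised for nearest-neighbor search in $\ell_\infty$. Sending a center to both children of a node is also the key step in \cite{MS22}. For low dimensions we use the shifted grids of \cite{HM}.

\section{On the Price of Boxes for the $k$-means problem}

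\subsection{The instance}\label{sec:inst}

Let $h\ge4$ be a prime power with $8h^2\le k$; its value will be chosen at the end. By Bertrand's postulate there is a prime $N$ with $k/(8h^2)\le N\le k/(4h^2)$. Let
\[
M=2N,\qquad \Delta=\sqrt h\,N^{1-1/h}/10 .
\]
The building block of the instance comes from a standard averaging argument for lattice points.

\begin{lemma}\label{lem:design}
There is a set $P$ of $M$ points in $\{1,\dots,M\}^h$ such that
\begin{itemize}
\item[(i)] in each coordinate, the points take each of the values $1,\dots,M$;
\item[(ii)] any two points are at distance at least $\Delta$;
\item[(iii)] each point has norm at least $\Delta$, even after one of its coordinates is deleted.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\langle t\rangle$ be the distance from $t$ to the nearest multiple of $N$, and let $\delta=(N-1)^{1-1/h}/5$, so that $\sqrt h\,\delta\ge\Delta$. Pick $\avec$ uniformly from $\{1,\dots,N-1\}^h$. For $j\not\equiv0\pmod N$, the numbers $ja_i$ are independent uniform non-zero residues, and
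\[
\E\, e^{-\langle ja_i\rangle^2/\delta^2}\le\frac2{N-1}\sum_{t\ge1}e^{-t^2/\delta^2}\le\frac{\sqrt\pi\,\delta}{N-1}.
\]
By Markov's inequality, the event $\sum_i\langle ja_i\rangle^2\le h\delta^2$ has probability at most $(e\sqrt\pi\delta/(N-1))^h<1/(N-1)$. Fix $\avec$ for which this event fails for all $N-1$ non-zero residues $j$.

For $j=1,\dots,N$, let $\vvec^j\in\{1,\dots,N\}^h$ be congruent to $j\avec$ modulo $N$. Let $\svec\in\{0,1\}^h$ have $\lfloor h/2\rfloor$ ones, and let $P$ consist of the points $\vvec^j+N\svec$ and $\vvec^j+N(\one-\svec)$.

Item (i) holds because $N$ is prime. Points with different $j$ are at distance at least $\sqrt h\,\delta$ by the choice of $\avec$, and points with the same $j$ are at distance $N\sqrt h$. This gives (ii). Each point has at least $\lfloor h/2\rfloor$ coordinates larger than $N$, and $\lfloor h/2\rfloor-1\ge h/5$. This gives (iii).
\end{proof}

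Let $\Gamma$ be the incidence graph between the points and the non-vertical lines of the affine plane over the field of order $h$. It is $h$-regular, with $2h^2$ vertices and $h^3$ edges. It is bipartite and two lines share at most one point, so \emph{$\Gamma$ has no cycle of length less than $6$}.

Let $E$ be the edge set of $\Gamma$ and let $E_f$ be the set of edges at vertex $f$. Two edges \emph{meet} if they share an endpoint, and are \emph{disjoint} otherwise. An edge is \emph{far} from $f$ if it is disjoint from every edge of $E_f$. We work in $\R^E$, with unit vectors $\evec_u$ for $u\in E$.

\medskip\noindent\emph{Groups.} For every vertex $f$, place a copy of $P$ in the coordinates $E_f$, with zeros elsewhere. These are the \emph{centers at $f$}. The \emph{group} of such a center $\cvec$ is
\[
\{\cvec\}\cup\{\cvec-\evec_u: u\in E_f\}.
\]
This gives $4h^2N\le k$ groups, all in the grid ${\cal G}=\{0,\dots,M\}^E$. We bring their number to $k$ by adding centers $-M\one,-2M\one,\dots$, each forming a group by itself.

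\medskip\noindent\emph{Probes.} Let $\pvec_u=M\evec_u$. The set $W\subseteq{\cal G}$ of \emph{probes} consists of
\begin{itemize}
\item all sums of at most three distinct vectors $\pvec_u$, including $\zero$;
\item all points $\cvec+\pvec_y$, where $\cvec$ is a center at a vertex $f$ and the edge $y$ is far from $f$.
\end{itemize}

\begin{prop}\label{prop:dist}
Any two of the $k$ centers are at distance at least $\Delta$.
\end{prop}

\begin{proof}
For centers at the same vertex this is Lemma \ref{lem:design}(ii). For different vertices $f$ and $g$ it follows from Lemma \ref{lem:design}(iii), since $|E_f\cap E_g|\le1$. An added center differs from any other center by at least $M$ in every coordinate.
\end{proof}

\subsection{Analysis: Overview}

Both of our polynomial lower bounds rest on the following statement.

\begin{lemma}\label{lem:rigid}
There are no $k$ pairwise disjoint boxes, one containing each group, that together cover all the probes.
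\end{lemma}

Suppose that such boxes exist. For disjoint edges $u$ and $y$, no center is positive in both coordinates. It follows that $\pvec_u+\pvec_y$ belongs to the box of $\pvec_u$ or to the box of $\pvec_y$. We read the first outcome as saying that $u$ is tested before $y$, as would happen in a tree.

We prove two facts about this precedence relation. First, if an edge $y$ is far from a vertex $f$ and is preceded by exactly one edge at $f$, then the box of $\pvec_y$ acts as a root cut on the centers at $f$ and splits a group. Second, the relation has no cycles. Near the beginning of a topological order we then find such a pair $y,f$, unless $\Gamma$ has a short cycle.

\subsection{Analysis: Proofs}

Throughout this subsection we assume that Lemma \ref{lem:rigid} is false. We replace each box by its intersection with ${\cal G}$ and discard the empty ones. Each box $B$ is now a product of integer intervals $[\ell_u(B),r_u(B)]$. We write $B(\xvec)$ for the box that contains $\xvec$.

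We repeatedly use the product structure: if a box contains $\xvec$ and $\xvec'$, then it contains every point that agrees with $\xvec$ in some coordinates and with $\xvec'$ in the rest.

\begin{prop}\label{prop:sum}
Let $\xvec,\xvec'\in{\cal G}$ be such that $u$ and $v$ are disjoint whenever $x_u>0$ and $x'_v>0$. If a box contains $\xvec+\xvec'$, then it contains $\xvec$ or $\xvec'$.
\end{prop}

\begin{proof}
Let $B$ be the box and let $U=\{u:\ell_u(B)>0\}$. The center that $B$ originally contained is positive on $U$, so no two edges of $U$ are disjoint. Hence $\xvec$ and $\xvec'$ cannot both have a positive coordinate in $U$. Say that $\xvec'$ vanishes on $U$. Then $\xvec$ is obtained from $\xvec+\xvec'$ by setting to zero some coordinates outside $U$, so $\xvec\in B$.
\end{proof}

Let $O=B(\zero)$ and $T_u=B(\pvec_u)$. We call an edge $u$ \emph{active} if $T_u\ne O$, that is, if $r_u(O)<M$. Some edge is active, for otherwise $O$ would be the whole grid. A box that contains $\pvec_u$ and $\pvec_y$, with $u\ne y$, contains $\zero$. Thus, $T_u\ne T_y$ whenever $y$ is active and $u\ne y$.

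Let $y$ be active and let $u$ be disjoint from $y$. By Proposition \ref{prop:sum}, the probe $\pvec_u+\pvec_y$ lies in exactly one of $T_u$ and $T_y$. We write $u\to y$ if it lies in $T_u$. Equivalently,
\begin{equation}\label{eq:arrow}
u\to y\iff r_u(T_y)<M .
\end{equation}
If $u\to y$ then $u$ is active, since otherwise $O$ would contain $\pvec_u+\pvec_y$ and hence $\pvec_y$. So $\to$ is a directed graph on the active edges, with exactly one arc between every two disjoint active edges and no other arcs.

\begin{lemma}\label{lem:one}
Let $f$ be a vertex of $\Gamma$.
\begin{itemize}
\item[(i)] The number of active edges in $E_f$ is not $1$.
\item[(ii)] If $y$ is active and far from $f$, the number of edges $u\in E_f$ with $u\to y$ is not $1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $u$ is the only active edge at $f$. By Lemma \ref{lem:design}(i), some center $\cvec$ at $f$ has $c_u=r_u(O)+1$. Then $O$ contains $\cvec-\evec_u$ but not $\cvec$. This is impossible, since these points are in the same group.

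(ii) Suppose that $u$ is the only such edge. Take the center $\cvec$ at $f$ with $c_u=r_u(T_y)+1$, and let $\xvec=\cvec-\evec_u$. Since $T_y$ contains $\pvec_y$, it follows from (\ref{eq:arrow}) that the range of $T_y$ is $[0,c_u-1]$ in coordinate $u$ and $[0,M]$ in the other coordinates of $E_f$. Therefore
\[
\xvec+\pvec_y\in T_y\qquad\mbox{and}\qquad\cvec+\pvec_y\notin T_y .
\]
Let $B\ne T_y$ be the box of the probe $\cvec+\pvec_y$. It does not contain $\pvec_y$, so by Proposition \ref{prop:sum} it contains $\cvec$. Thus, it contains the whole group of $\cvec$, including $\xvec$. A box that contains $\xvec$ and $\cvec+\pvec_y$ also contains $\xvec+\pvec_y$. Hence $B$ intersects $T_y$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:acyclic}
The relation $\to$ has no directed cycle.
\end{lemma}

\begin{proof}
Let $u_1\to u_2\to\dots\to u_t\to u_1$ be a shortest cycle, so $t\ge3$. Consecutive edges of the cycle are disjoint. Non-consecutive edges meet, since an arc between them, in either direction, would give a shorter cycle.

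\medskip\noindent{\it Case 1: $t=3$.} By two applications of Proposition \ref{prop:sum}, the box of the probe $\pvec_{u_1}+\pvec_{u_2}+\pvec_{u_3}$ contains one of the three summands, say $\pvec_{u_1}$. Then this box is $T_{u_1}$ and it contains $\pvec_{u_1}+\pvec_{u_3}$. This contradicts $u_3\to u_1$.

\medskip\noindent{\it Case 2: $t=4$.} Let $\qvec=\pvec_{u_1}+\pvec_{u_3}$ and $\qvec'=\pvec_{u_2}+\pvec_{u_4}$. By Proposition \ref{prop:sum}, the box of the probe $\qvec+\pvec_{u_2}$ is $B(\qvec)$ or $T_{u_2}$. In the second case $T_{u_2}$ would contain $\pvec_{u_1}+\pvec_{u_2}$, contradicting $u_1\to u_2$. So $\qvec+\pvec_{u_2}\in B(\qvec)$. In the same way, $u_3\to u_4$ gives $\qvec+\pvec_{u_4}\in B(\qvec)$. Therefore $\qvec+\qvec'\in B(\qvec)$.

Shifting the indices by one gives $\qvec+\qvec'\in B(\qvec')$, so $B(\qvec)=B(\qvec')$. This box contains both $\zero$ and $\pvec_{u_1}$, which is impossible because $u_1$ is active.

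\medskip\noindent{\it Case 3: $t\ge5$.} Consider the cyclic sequence $(u_1,u_3,u_5,u_2,u_4)$ if $t=5$, and $(u_1,u_4,u_2,u_5)$ if $t\ge6$. Two edges of this sequence meet exactly when they are consecutive in it. So they form a cycle of length 5 or 4 in $\Gamma$, and there is none.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
By Lemma \ref{lem:one}(i), the active edges form a non-empty subgraph of $\Gamma$ with no vertex of degree 1. This subgraph contains a cycle, and hence two disjoint edges.

By Lemma \ref{lem:acyclic}, we can order the active edges so that all arcs go forward. Let $y$ be the first edge that is disjoint from some earlier one. The edges before $y$ meet pairwise and $\Gamma$ has no triangle, so they all share a vertex. The set $F=\{u:u\to y\}$ consists of those among them that are disjoint from $y$. Thus, $F$ is a non-empty star that avoids the endpoints of $y$.

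Every non-empty star has two distinct vertices $f,f'$ of degree 1, joined by a path of at most two edges. By Lemma \ref{lem:one}(ii), $y$ is far from neither $f$ nor $f'$. So each of them is adjacent in $\Gamma$ to an endpoint of $y$. These two connecting edges, the path in $F$ and, if the two endpoints differ, the edge $y$ form a cycle of length at most 5 in $\Gamma$. This is a contradiction.
\end{proof}

\subsection{Lower Bound}

Let $L=h^3M^2|W|$. The instance $I$ has $L$ copies of each point of each group and one copy of each probe. Its size is polynomial in $k$. If $d>h^3$, the remaining coordinates are set to zero.

With the $k$ centers as representatives, each group costs at most $Lh$ and the probes together cost at most $L$. Hence the optimal unrestricted cost is at most $2Lkh$.

\begin{lemma}\label{lem:cost}
If $\Delta\ge4$, every box clustering of $I$ with at most $k$ clusters has $k$-means cost at least $L\Delta^2/16$.
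\end{lemma}

\begin{proof}
All copies of a point lie in the same box. So, if the cost is smaller, each point of each group is at distance less than $\Delta/4$ from its representative. By Proposition \ref{prop:dist}, points of different groups are at distance at least $\Delta-2\ge\Delta/2$, and thus no cluster meets two groups. There are $k$ groups and at most $k$ clusters, so each cluster contains exactly one whole group. The boxes also cover the probes, contradicting Lemma \ref{lem:rigid}.
\end{proof}

\begin{thm}\label{thm:means}
For every prime power $h\ge4$ with $h^3\le d$ and $8h^2\le k$,
\[
\rho_{box}(k\mbox{-means})=\Omega\left(k^{1-2/h}/h^4\right),
\]
where the hidden constant is absolute. In particular, the price is $\Omega(k/\log^4k)$ for $d\ge\log_2^3k$.
\end{thm}

\begin{proof}
We claim that the price is at least
\[
\frac{\Delta^2}{32kh}=\frac{N^{2-2/h}}{3200\,k}\ge\frac{k^{1-2/h}}{3200\cdot64\,h^4}.
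\]
For $\Delta\ge4$ this follows from Lemma \ref{lem:cost}. For $\Delta<4$ the left-hand side is less than 1. For the last statement, let $k$ be large and let $h$ be the largest power of 2 not exceeding $\log_2k$. Then $k^{2/h}\le16$.
\end{proof}

Allowing a few additional boxes does not remove the loss. With $s=\delta k$, the next bound is within polylogarithmic factors of the guarantee of \cite{MS22} for trees.

\begin{cor}
Let $k$ be sufficiently large, let $d\ge\log_2^3k$, and let $s\ge0$ be an integer with $2s+1\le k/\log_2^3k$. There is an instance on which every box clustering with $k+s$ clusters costs $\Omega\big(k/((s+1)\log^4k)\big)$ times the optimal $k$-means cost.
\end{cor}

\begin{proof}
Let $t=2s+1$, choose $h$ as above, and build $I$ for the parameter $\lfloor k/t\rfloor$. For large $k$ we have $8h^2\le\lfloor k/t\rfloor$ and $\Delta\ge4$. Take $t$ copies of $I$, giving some of them one more added center, so that their numbers of groups $k_1,\dots,k_t$ sum to $k$. The optimal cost is at most $2Lkh$.

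Let $C=L\Delta^2/16$, and translate the copies so far apart that a cluster meeting two of them costs more than $tC$. We may then assume that each cluster lies in one copy. Let copy $i$ have $m_i$ clusters. If $m_i\le k_i$, it costs at least $C$ by Lemma \ref{lem:cost}. It also costs at least $(k_i-m_i)C$, since a representative is closer than $\Delta/4$ to at most one group. So in all cases it costs at least $(k_i+1-m_i)C/2$. The total is at least $(t-s)C/2\ge tC/4$, and the ratio is $\Omega(t\Delta^2/(kh))=\Omega(k/(th^4))$.
\end{proof}

\section{The $k$-centers problem}

The probes are harmless for $k$-means because they have little weight. They cannot be added to a $k$-centers instance without raising the optimum. A tiling must cover them anyway, but a box clustering need not, and this separates the two models.

\subsection{Lower Bounds}

\begin{thm}\label{thm:til}
For every prime power $h\ge4$ with $h^3\le d$ and $8h^2\le k$,
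\[
\rho_{til}(k\mbox{-centers})=\Omega\left(\sqrt d\,k^{1-1/h}/h^3\right).
\]
In particular, the price is $\Omega(\sqrt d\,k/\log^3k)$ for $d\ge\log_2^3k$.
\end{thm}

\begin{proof}
Let $m=\lfloor d/h^3\rfloor$. Let $\varphi:\R^E\to\R^d$ repeat each coordinate $m$ times and fill the remaining ones with zeros. For each of the $k$ centers $\cvec$ of Section \ref{sec:inst}, the instance contains the set $C_\cvec$ formed by $\varphi(\cvec)$ and the $d$ points $\varphi(\cvec)-\evec_i$. The optimal cost is at most 1, and different sets are at distance at least $\sqrt m\Delta-2$.

Suppose that a tiling clustering has cost less than $\sqrt m\Delta/2-1$. Then no box meets two of the $k$ sets, so each box contains exactly one of them. The preimages of these boxes under $\varphi$ are $k$ disjoint boxes that cover $\R^E$. The box of $C_\cvec$ contains $\varphi(\cvec)+[-1,0]^d$, so its preimage contains the group of $\cvec$. This contradicts Lemma \ref{lem:rigid}.

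Hence the price is at least $\max\{1,\sqrt m\Delta/2-1\}\ge\sqrt m\Delta/4$. The result follows from $m\ge d/(2h^3)$ and $N\ge k/(8h^2)$, with $h$ chosen as in Theorem \ref{thm:means} for the last statement.
\end{proof}

\begin{prop}
$\rho_{box}(k\mbox{-centers})=\Omega(\sqrt d)$.
\end{prop}

\begin{proof}
We may assume $d\ge9$. Take the sets $\{\zero,\evec_1,\dots,\evec_d\}$ and $\{\one,\one-\evec_1,\dots,\one-\evec_d\}$, and $k-2$ remote points. The optimal cost is at most 1. A clustering of cost less than $\sqrt d/2-1$ has the two sets as clusters, but both have bounding box $[0,1]^d$.
\end{proof}

\subsection{Upper Bound}

Let $S$ be the set of representatives of an optimal clustering, scaled to have cost $1/2$. The unit cubes $\cvec+[-1/2,1/2]^d$, for $\cvec\in S$, cover ${\cal X}$. We will cover these cubes by at most $k$ disjoint boxes, each holding data of small diameter.

We start with a tree that has too many leaves and perturb its thresholds at random. A cube that shares no leaf with another cube can serve as its own box, however the tree cuts it. A cube that does share a leaf saves half a box. The main step is to show that these savings pay for the cuts, even though cutting a cube may be what makes it share a leaf.

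Fix $\sigma>0$ and let $J=1+\lceil\log_2\log_2k\rceil$. We route centers through a tree \emph{with slack $\sigma$} as follows. At a test $x_i\le\theta$, a center $\cvec$ goes to the left if $c_i<\theta+\sigma$ and to the right if $c_i>\theta-\sigma$, possibly to both. The next lemma is Indyk's argument \cite{Indyk}, adapted to our setting.

\begin{lemma}\label{lem:tree}
There is a tree with at most $k^2$ leaves such that the centers that reach any one leaf with slack $\sigma$ have $\ell_\infty$ diameter at most $4\sigma J$.
\end{lemma}

\begin{proof}
We show by induction that $|S'|^2$ leaves suffice for every non-empty $S'\subseteq S$. If $S'$ has diameter at most $4\sigma J$, we use one leaf. Otherwise, in some coordinate $i$, some center is farther than $2\sigma J$ from a median $z$ of $S'$. By symmetry, assume that it is above $z$.

Let $\alpha_j$ be the fraction of $S'$ with $c_i>z+2\sigma j$, so $\alpha_0\le1/2$ and $\alpha_J\ge1/k$. There is $j\in\{0,\dots,J-1\}$ with $\alpha_{j+1}\ge\alpha_j^2$, since otherwise $\alpha_J<2^{-2^J}\le1/k$. Cut at $\theta=z+(2j+1)\sigma$. Both children receive non-empty proper subsets of $S'$, with fractions at most $1-\alpha_{j+1}$ and $\alpha_j$. The claim follows from $(1-\alpha_{j+1})^2+\alpha_j^2\le1$.
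\end{proof}

We say that a cube \emph{touches} a leaf if it intersects each of the half-spaces on the path to that leaf. In particular, it touches every leaf whose region it intersects. A cube is \emph{lonely} if no leaf that it touches is touched by another cube. Algorithm \ref{alg} uses the parameters
\[
\gamma=\frac1{100\ln k},\qquad\varepsilon=\ln(1+\gamma),\qquad\sigma=1+\frac{\ln(16k^3)}{\varepsilon}=O(\log^2k).
\]

\begin{algorithm}[H]
\caption{{\tt BoxCenter}($S$)}\label{alg}
\begin{algorithmic}
\STATE ${\cal D}\leftarrow$ tree given by Lemma \ref{lem:tree}
\FOR{each internal node $v$ of ${\cal D}$}
\STATE Draw $\xi_v$ independently, with $\Pr[\xi_v\ge t]=1/(1+e^{\varepsilon t})$ for $t\in\R$
\STATE Add $\xi_v$ to the threshold of $v$
\ENDFOR
\STATE Return the lonely cubes and the regions of the leaves touched by the other cubes
\end{algorithmic}
\end{algorithm}

The returned boxes cover all the cubes. They are disjoint, because a lonely cube lies in the union of the leaves that it touches, and no other cube touches these leaves.

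Let $K$ be the number of returned boxes. For a cube $Q$, let $X_Q\ge1$ be the number of leaves that it touches, and let $A_Q$ be the event that it is not lonely. Divide a unit charge for each returned leaf equally among the cubes that touch it. A cube that is not lonely pays at most $X_Q-1/2$, so
\begin{equation}\label{eq:count}
K\le k+\sum_Q\left((X_Q-1)1_{A_Q}-\tfrac12\,1_{A_Q}\right).
\end{equation}

Fix a cube $Q$. For a leaf $\lambda$ and an internal node $v$ on its path, let $H_v$ be the perturbed half-space that leads towards $\lambda$. Define
\[
a_v=\Pr[H_v\cap Q\ne\emptyset],\qquad b_v=\Pr[Q\subseteq H_v],\qquad \pi_\lambda=\prod_v a_v=\Pr[Q\mbox{ touches }\lambda].
\]
Since $Q$ has side 1 and $\xi_v$ is symmetric, there is $t$ with $1/a_v=1+e^{\varepsilon t}$ and $1/b_v=1+e^{\varepsilon(t+1)}$. Therefore
\begin{equation}\label{eq:logistic}
a_v/b_v=1+\gamma(1-a_v)\le1+\gamma\ln(1/a_v)\le a_v^{-\gamma}.
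\end{equation}
Call $\lambda$ \emph{likely} if $\pi_\lambda\ge k^{-10}$. In this case $\gamma\ln(1/\pi_\lambda)\le0.1$.

\begin{lemma}\label{lem:two}
$\E X_Q\le2$. The same holds for every subtree of ${\cal D}$, viewed as a tree on $\R^d$.
\end{lemma}

\begin{proof}
By (\ref{eq:logistic}), the region of a likely leaf contains $Q$ with probability $\prod_vb_v\ge\pi_\lambda^{1+\gamma}\ge0.9\pi_\lambda$. These events are disjoint. Hence $\E X_Q=\sum_\lambda\pi_\lambda\le10/9+k^2k^{-10}\le2$. The only property of the tree that we used is that it has at most $k^2$ leaves.
\end{proof}

\begin{lemma}\label{lem:pay}
$\E[(X_Q-1)1_{A_Q}]\le\frac12\Pr[A_Q]+k^{-8}$.
\end{lemma}

\begin{proof}
Let $A_\lambda$ be the event that $\lambda$ is touched by $Q$ and by another cube, so that $A_Q=\bigcup_\lambda A_\lambda$. Let $Y_\lambda$ be the number of nodes $v$ on the path to $\lambda$ with $Q\not\subseteq H_v$. Both depend only on the thresholds on this path.

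If $Q$ touches $\lambda$, then every other leaf that it touches lies in a subtree that branches off at one of these $Y_\lambda$ nodes. The thresholds in those subtrees are independent of the ones on the path, so Lemma \ref{lem:two} gives
\begin{equation}\label{eq:branch}
\E[(X_Q-1)1_{A_Q}]\le\sum_\lambda\E[(X_Q-1)1_{A_\lambda}]\le2\sum_\lambda\E[Y_\lambda1_{A_\lambda}].
\end{equation}

Fix a node $v$ on the path to $\lambda$ and condition on all the other thresholds. Let $g$ be the conditional probability of $A_\lambda$; note that $g\le a_v$. The events $A_\lambda$ and $Q\subseteq H_v$ are both preserved when $H_v$ grows, so one contains the other. Thus, the conditional probability that $A_\lambda$ holds and $Q\not\subseteq H_v$ is
\[
\max\{0,g-b_v\}\le g\,(1-b_v/a_v)\le g\,(1-a_v^\gamma)\le g\,\gamma\ln(1/a_v).
\]
Removing the conditioning and adding over $v$, we obtain
\begin{equation}\label{eq:Y}
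\E[Y_\lambda1_{A_\lambda}]\le\gamma\ln(1/\pi_\lambda)\Pr[A_\lambda].
\end{equation}

For a likely leaf the right-hand side is at most $0.1\Pr[A_\lambda]$. Hence the event $A_\lambda\cap\{Y_\lambda=0\}$ has probability at least $0.9\Pr[A_\lambda]$. These events are contained in $A_Q$, and they are disjoint because $Y_\lambda=0$ means that $Q$ lies in the region of $\lambda$. So the likely leaves contribute at most $2\cdot0.1\cdot\Pr[A_Q]/0.9\le\Pr[A_Q]/2$ to (\ref{eq:branch}).

For any other leaf, the right-hand side of (\ref{eq:Y}) is at most $\gamma\pi_\lambda\ln(1/\pi_\lambda)\le0.1k^{-10}$, since $x\ln(1/x)$ increases on $(0,1/e)$. There are at most $k^2$ such leaves.
\end{proof}

\begin{thm}\label{thm:box}
For all $k\ge2$ and $d\ge1$, $\rho_{box}(k\mbox{-centers})=O(\sqrt d\,\log^2k\,\log\log(2k))$.
\end{thm}

\begin{proof}
By (\ref{eq:count}) and Lemma \ref{lem:pay}, $\E K\le k+1/4$. Let $Z$ be the event that $|\xi_v|>\sigma-1$ for some $v$. Then $\Pr[Z]\le2k^2e^{-\varepsilon(\sigma-1)}=1/(8k)$, and so
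\[
\E[K+(k+1)1_Z]\le k+1/2 .
\]
By Markov's inequality, with probability at least $1/(2k+2)$ we have $K\le k$ and $Z$ does not occur.

In that case, whenever a cube touches a leaf, its center reaches that leaf in the unperturbed tree with slack $\sigma$. By Lemma \ref{lem:tree}, the data in each returned box have $\ell_\infty$ diameter at most $4\sigma J+1$. They therefore lie in a Euclidean ball of radius $\sqrt d\,(4\sigma J+1)/2$, while the optimal cost is $1/2$.
\end{proof}

The proof uses only that the cubes cover ${\cal X}$. Starting from the 2-approximation of \cite{Gon} and repeating {\tt BoxCenter} until it succeeds, we obtain the same guarantee in expected polynomial time.

\subsection{Improved bounds for low dimensions}

For constant $d$ the dependence on $k$ disappears. The idea is that crowded regions save so many boxes that they can pay for cutting their neighbors.

\begin{thm}
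$\rho_{box}(k\mbox{-centers})\le2\sqrt d\cdot16^d$.
\end{thm}

\begin{proof}
Let $R=16^d$. It suffices to cover the unit cubes by at most $k$ disjoint boxes with sides at most $2R$.

As long as some closed cube of side $2R$ contains $R$ of the remaining unit cubes, \emph{mark} it and remove these $R$ unit cubes. Let $m$ be the number of such steps. Afterwards, every cube of side $2R$ contains fewer than $R$ remaining unit cubes.

Put each remaining unit cube in a \emph{bundle} by itself, and repeatedly merge two bundles whose bounding boxes intersect. By induction, the bounding box of a bundle of $j$ cubes has sides at most $j$. Also $j<R$ at all times: the union of two intersecting bundles of size less than $R$ fits in a cube of side $2R$, and so has size less than $R$. We end with at most $k-mR$ bundles, whose bounding boxes are disjoint.

Take a uniformly shifted grid of half-open cells of side $2R$. Call a cell \emph{solid} if it intersects a marked cube; there are at most $2^dm$ of them. We output the solid cells and the bundle boxes that intersect no solid cell. For every other bundle box we output its non-empty intersections with the non-solid cells. These boxes are disjoint, have sides at most $2R$, and cover all the unit cubes.

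It remains to count them. The box of a bundle of size $j$ intersects, in expectation, at most $(1+j/(2R))^d\le1+2^dj/(2R)$ cells. It can intersect a solid cell only if it lies in the cube of side $8R$ concentric with some marked cube, a condition that does not depend on the shift. For each such large cube there are $8^d$ cubes of side $2R$ such that every unit cube inside it lies in one of them. So the bundles inside it have total size less than $8^dR$. The expected number of output boxes is therefore at most
\[
2^dm+(k-mR)+m\cdot8^dR\cdot\frac{2^d}{2R}\le k ,
\]
and some shift yields at most $k$ boxes.
\end{proof}

\section{The $k$-medians and Maximum-Spacing problems}

For the remaining objectives, known lower-bound arguments carry over to boxes. We include them to complete the table. The first is the hitting-set construction of \cite{GPSY}, applied to a linear code.

\begin{prop}
$\rho_{box}(k\mbox{-medians})=\Omega(\min\{d,\log k\})$.
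\end{prop}

\begin{proof}
We may assume $d\ge8$. Let $r=\min\{\lfloor\log_2k\rfloor,\lfloor d/8\rfloor\}$. There is a binary linear code of length $8r$, dimension $r$ and minimum distance at least $2r$. Indeed, by Hoeffding's inequality, a random linear map sends a given non-zero message to a word of weight less than $2r$ with probability at most $e^{-r}<2^{-r}$.

The \emph{heavy} points are the codewords and $k-2^r$ remote points, each with multiplicity $8r$. We add one copy of each of $\evec_1,\dots,\evec_{8r}$. The optimal cost is at most $8r$.

A box clustering with two heavy points in one cluster costs at least $16r^2$. Otherwise each cluster has exactly one heavy point. Let $U$ be the set of indices $i$ such that $\evec_i$ is not in the cluster of $\zero$. The box of that cluster contains every binary vector that vanishes on $U$. So no non-zero codeword vanishes on $U$, which forces $|U|\ge r$. Pair each $\evec_i$, for $i\in U$, with its own copy of the heavy point in its cluster. By the triangle inequality, the cost is at least $r(2r-1)$.
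\end{proof}

The second is a slight variant of the construction in \cite{LM}.

\begin{prop}
For $d\ge2$, $\rho_{box}(\mbox{maximum-spacing})=\Omega(n-k)$.
\end{prop}

\begin{proof}
We may assume that $p=\lfloor(n-k)/2\rfloor\ge2$. Let $C$ consist of the integer points $(i,0)$ with $0\le i\le p$ and $(0,i)$ with $0\le i\le n-k-p$. Add the point $(p,p)$ and $k-2$ remote points. Taking $C$ and $k-1$ singletons gives spacing $p$. Any other partition into $k$ clusters splits $C$ and has spacing at most 1. Since $(p,p)$ lies in the bounding box of $C$, every box clustering is of the latter kind.
\end{proof}

Together with the upper bounds for trees in \cite{GPSY} and \cite{LM}, these propositions show that all three models have price $\Theta(\log k)$ for $k$-medians when $d=\Omega(\log k)$, and $\Theta(n-k)$ for maximum-spacing when $d\ge2$.

\end{document}
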